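\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ad}{Ad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Rank, Not Dimension: Provably Accurate Classifiers in Products of Hyperbolic Spaces and Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data with hierarchical or mixed structure are often embedded in Poincar\'e balls, in products of such balls, or in matrix manifolds. The known guarantees for classifying the embedded points deteriorate with either the dimension of the space or the radius of the data. We show that both quantities can be removed, in every symmetric space of nonpositive curvature, if the margin is measured by the distance $\Delta$ between the convex hulls of the two classes. What remains is the rank. Write the space as $X_0\times\R^k$, where $X_0$ has no Euclidean factor and has rank $s$. We prove that the VC dimension is exactly $2s+k+1$ as soon as $\Delta$ exceeds a polynomial in the rank, and that it is at most $\mathrm{poly}(s,k)/\Delta^2$ for smaller $\Delta$. The data may be unbounded, and the exponent of $\Delta$ is optimal. Thus at large margins every Poincar\'e ball in a product counts as exactly two dimensions, and positive definite $n\times n$ matrices have capacity $2n$ although their dimension is quadratic in $n$. The proof rests on a Radon theorem whose error depends on neither dimension nor diameter. We derive optimal sample complexity bounds at large margins and a learner that uses only geodesics and distances. We also show that no such collapse of capacity occurs for large-margin horospherical classifiers.
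\end{abstract}

\section{Introduction}
Spaces of nonpositive curvature have become standard targets for representation learning. Poincar\'e balls accommodate trees~\cite{sarkar,nickel}, their products accommodate data with several hierarchies or with flat parts~\cite{gu}, and positive definite matrices and Siegel spaces are used for covariance features and graphs~\cite{barachant,lopez}. All of these are symmetric spaces. Besides its dimension, a symmetric space has a \emph{rank}, the largest dimension of a Euclidean space that it contains. The rank is often much smaller. A product of $s$ Poincar\'e balls has rank $s$ whatever their dimensions.

The theory of classification in these spaces has not used this fact. Pan et al.~\cite{pan} learn linear classifiers in a tangent space of the Poincar\'e ball, and name mixed-curvature spaces as the next setting for their method. Their mistake bound is free of the dimension but exponential in the hyperbolic radius of the data, which grows with the depth of the embedded hierarchy. Counting parameters avoids the radius and brings back the dimension. In Euclidean space one of the two prices has to be paid, since a large simplex is shattered with any prescribed margin. This leads to the following question: How many examples does large-margin classification need in a curved space when neither the dimension nor the radius is bounded?

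We answer this question for all symmetric spaces of nonpositive curvature. Our starting point is a heuristic in~\cite{pan}, which places the reference point midway between the convex hulls of the two classes. We take the distance $\Delta$ between the hulls as the definition of margin. In Euclidean space this is twice the usual optimal margin. Unlike the distance to a totally geodesic hyperplane, it makes sense in every space considered here.

The resulting VC dimension is bounded in terms of $\Delta$ and the rank alone, once the curvature is normalized. For large $\Delta$ we determine it exactly (Theorem~\ref{thm:main} and Table~\ref{tab:spaces}). For a product of $s$ Poincar\'e balls of curvature $-1$, the exact value $2s+1$ is reached as soon as $\Delta>5\sqrt{s}\ln(2s+2)$. These results concern the number of examples. The learner we give runs in polynomial time when the rank and $\Delta$ are fixed, but not when they vary.

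\begin{table}[t]
\centering
\scriptsize
\caption{VC dimension at large margins, with no bound on the data. All Poincar\'e balls have dimension at least two.}
\label{tab:spaces}
\begin{tabular}{@{}lcc@{}}
\toprule
Space & Dimension & VC dimension\\ \midrule
$\R^n$ & $n$ & $n+1$\\
$\B^{n_1}\times\dots\times\B^{n_s}\times\R^k$ & $\sum_j n_j+k$ & $2s+k+1$\\
Positive definite $n\times n$ matrices & $n(n+1)/2$ & $2n$\\
Siegel space of degree $n$ & $n(n+1)$ & $2n+1$\\
$SO_0(p,q)/(SO(p)\times SO(q))$, $2\le p\le q$ & $pq$ & $2p+1$\\ \bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} compares our results with earlier work, and Section~\ref{sec:prelim} collects the geometric background. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:learn} turns it into learning guarantees. The longer proofs are in the Appendix.

\section{Relevance and Related Work}\label{sec:related}
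Support vector machines in hyperbolic space were introduced in~\cite{cho} and studied further in~\cite{weber,pan,yang}. These works measure margin by the distance from the data points to a hyperplane, and their mistake bounds involve the radius of the data. Horospherical decision boundaries were proposed in~\cite{fan}. Tabaghi et al.~\cite{tabaghi} show that hyperplanes in an $n$-dimensional space form shatter $n+1$ points, and they analyze a perceptron for bounded data in product spaces. Dimension-dependent VC bounds for metric balls appear in~\cite{bhusal}. Margin-based learnability in bounded metric spaces and in unit balls of Banach spaces is studied in~\cite{ashlagi}. To our knowledge, no earlier capacity bound for higher-rank spaces is free of both dimension and radius.

In geometric terms we ask how many points can always be split into two groups with nearby convex hulls. The topological Radon theorem~\cite{bb} shows that $\dim X+2$ points suffice. The ``no-dimensional'' Radon and Tverberg theorems~\cite{abmt,ivanov} need fewer points, but their error is proportional to the diameter. A hyperbolic variant about intersecting balls is proved in~\cite{bp}. Our Radon theorem has neither dependence. Its closest relative in metric geometry is the slim simplex theorem of Kleiner and Lang~\cite{kl}, which extends thin triangles to higher rank. That theorem assumes quasi-isometrically embedded facets, which arbitrary data points need not span.

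The proof adapts several known ideas. Covering a flat by Weyl sectors is familiar from the theory of buildings~\cite{kleeb}, and the principle that almost opposite regular directions force a nearby flat appears in~\cite{klp}. We reprove what we need with constants that do not depend on the dimension. Contraction along horospheres is the usual source of isoperimetric inequalities above the rank~\cite{leuzinger}. Our topological lemma is a variant of Shchepin's antipodal theorem~\cite{shchepin}. The passage from large to small margins is a metric form of the sign averaging in~\cite{abmt}, based on a quadrilateral inequality of the kind used by Enflo~\cite{enflo}.

\section{Review of Symmetric Spaces}\label{sec:prelim}
Throughout, $X$ is a simply connected Riemannian symmetric space of nonpositive curvature, with distance $d$.

\textbf{Convexity.} Two points are joined by a unique geodesic $\gamma_{x\to y}:[0,1]\to X$. The \emph{hull} of a set is the smallest closed geodesically convex set containing it. We use the following facts~\cite{bh,sturm}. The distance to a convex set is a convex function, and the nearest-point projection onto a closed convex set is $1$-Lipschitz. The distance between two geodesics is convex in their common parameter. Any four points, indexed cyclically, satisfy
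\begin{equation}\label{eq:quad}
d(q_1,q_3)^2+d(q_2,q_4)^2\le\sum_{i=1}^4 d(q_i,q_{i+1})^2 .
\end{equation}

\textbf{Cone simplices.} Let $\Sigma_m$ be the standard simplex with vertices $\mathbf e_1,\dots,\mathbf e_m$. The \emph{cone simplex} on $x_1,\dots,x_m\in X$ is the map $f:\Sigma_m\to X$ given by $f(\mathbf e_1)=x_1$ and
\[
f((1-t)\sigma+t\mathbf e_j)=\gamma_{f(\sigma)\to x_j}(t),\qquad \sigma\in\Sigma_{j-1}.
\]
It is continuous and sends each face into the hull of the corresponding points. In a product it is computed factor by factor.

\textbf{Rank and roots.} The space splits as $X=X_0\times\R^k$, where $X_0=G/K$ is of noncompact type. Let $s$ be the rank of $X_0$. A \emph{flat} is an isometric copy of $\R^s$ in $X_0$. The upper half-space model generalizes as follows~\cite{borel}. There are coordinates $(u,a)\in U\times\R^s$ on $X_0$, with $U$ a nilpotent group, in which the metric is
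\begin{equation}\label{eq:metric}
\|da\|^2+\sum_{\alpha}e^{-2\ip{\alpha}{a}}g_\alpha .
\end{equation}
Here $\alpha$ ranges over a finite set of nonzero vectors, the \emph{positive roots}, and the $g_\alpha$ are nonnegative quadratic forms on $U$ that do not depend on $a$. We write $\pi(u,a)=a$ and $\kappa=\min_\alpha\|\alpha\|$. For a product of Poincar\'e balls of curvatures $-c_j$ we have $\kappa=\min_j\sqrt{c_j}$. Positive definite $n\times n$ matrices with the metric $\mathrm{tr}(P^{-1}dP)^2$ have $s=n-1$, $k=1$ and $\kappa=1/\sqrt2$.

We need three further standard facts~\cite{eberlein,kleeb}.

(S1) Any two points of $X_0$ lie in a flat. The hyperplanes orthogonal to the roots cut the tangent space of a flat into closed cones called \emph{chambers}. By the classification of root systems there are at most $2s^2$ such hyperplanes, hence at most $2^{2s^2}$ chambers. A vector $v$ in the interior of a chamber is \emph{regular}. It is tangent to exactly one flat, whose tangent space we denote by $\mathfrak a_v$.

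(S2) Every tangent vector $v$ is $G$-equivalent to exactly one vector $\type(v)$ in the positive chamber of $\R^s$. The type map is $1$-Lipschitz on each tangent space and is invariant under translations of a flat. It carries each chamber isometrically onto the positive one.

(S3) The Busemann function $b_\xi$ of a point $\xi$ at infinity is smooth and convex, and $v=-\nabla b_\xi(x)$ is the unit vector pointing to $\xi$. The types of $v$ and $-v$ do not depend on $x$. Suppose $v$ is regular. Then $\Hess b_\xi$ has kernel $\mathfrak a_v$, and its other eigenvalues are the numbers $\ip{\alpha}{\type(v)}$. The exponential image of the chamber of $v$ is the \emph{sector} $S(x,\xi)$, which lies in a flat through $x$. The sectors $S(x,\xi)$ and $S(x',\xi)$ are within Hausdorff distance $d(x,x')$.

Finally, we recall a way to avoid finitely many hyperplanes.
\begin{lemma}[Bang~\cite{bang}]\label{lma:bang}
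For unit vectors $v_1,\dots,v_l$ there is a unit vector $H$ with $|\ip{H}{v_i}|\ge1/l$ for all $i$.
\end{lemma}
Indeed, a longest signed sum $v=\sum_i\pm v_i$ has $|\ip{v}{v_i}|\ge1$ and $\|v\|\le l$. Applying the lemma to the roots, we fix a unit vector $H$ in the positive chamber with
\begin{equation}\label{eq:H}
\ip{\alpha}{H}\ge\theta\|\alpha\|\ \text{ for all }\alpha,\qquad \theta=\frac1{2s^2}.
\end{equation}

\section{Classification in Symmetric Spaces}\label{sec:main}
\subsection{Classification with Convex Hulls}
We make a single assumption on the labeled data $(x,y)\in X\times\{\pm1\}$.
\begin{assumption}\label{asp:gap}
There are convex sets $C_+,C_-\subset X$ with $d(C_+,C_-)\ge\Delta>0$ such that $x\in C_y$ for every example $(x,y)$.
\end{assumption}
The sets may be unbounded or empty. We call $\Delta$ the \emph{gap}. The next lemma shows that the gap is a margin condition for the tangent space classifiers of~\cite{pan}.

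\begin{lemma}\label{lma:tangent}
Let a finite sample with both labels satisfy Assumption~\ref{asp:gap}. Let $x_+,x_-$ be a closest pair of points in the two hulls, let $p$ be their midpoint and let $w=\log_p(x_+)$. Then $y\ip{\log_p(x)}{w}>0$ for every example.
\end{lemma}
\textbf{Proof. }Let $x$ be positive. Since $x_+$ is the projection of $x_-$ onto the positive hull, the angle at $x_+$ between $x$ and $x_-$ is at least $\pi/2$, unless $x=x_+$. The strictly convex function $t\mapsto d(x,\gamma_{x_-\to x_+}(t))^2$ therefore has nonpositive derivative at $t=1$. Its derivative at $t=1/2$ is negative and equals $-4\ip{\log_p(x)}{w}$. Negative examples are symmetric.

In a single Poincar\'e ball, the assumptions of~\cite{pan} (margin $\varepsilon$ and $\|x\|\le R<1$) imply Assumption~\ref{asp:gap} with $\sinh(\Delta/2)=\frac{1-R^2}{1+R^2}\sinh\varepsilon$. To see this, pass to the hyperboloid model, where the hyperbolic sine of the signed distance to a hyperplane is linear. A point of a hull is a convex combination of data points divided by its Minkowski length, and that length is at most $\frac{1+R^2}{1-R^2}$.

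A finite set is \emph{$\Delta$-shattered} if each of its labelings satisfies Assumption~\ref{asp:gap}. Let $V_X(\Delta)$ be the largest size of such a set. This is the VC dimension of our problem.

\begin{theorem}\label{thm:main}
Let $X=X_0\times\R^k$, where $X_0$ has rank $s\ge1$. Put $m=2s+k+2$ and $A=1400\,ms^9/\kappa$. Then
\begin{align*}
V_X(\Delta)&=2s+k+1 &&\text{if }\Delta>A,\\
2s+k+1\le V_X(\Delta)&<2mA^2/\Delta^2 &&\text{if }\Delta\le A.
\end{align*}
If $X_0$ is a product of Poincar\'e balls, the same holds with $A=5\sqrt s\,\ln(m)/\kappa$.
\end{theorem}

\textbf{Proof. }We combine the three statements below. The first is the Radon theorem announced in the introduction, and it is proved in Sections~\ref{sec:product} and~\ref{sec:general}.
\begin{theorem}\label{thm:radon}
With $m$ and $A$ as in Theorem~\ref{thm:main}, the cone simplex on any $m$ points of $X$ has two disjoint faces whose images are within distance $A$.
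\end{theorem}
The second, proved in Appendix~\ref{app:lower}, says that $m$ cannot be reduced in any of these spaces.
\begin{theorem}\label{thm:lower}
For every $\Delta>0$, the space $X$ contains a $\Delta$-shattered set of $2s+k+1$ points.
\end{theorem}
The third trades points for accuracy.
\begin{lemma}\label{lma:double}
Suppose that each of two disjoint sets can be split into two parts whose hulls contain points at distance at most $\rho$. Then their union can be so split with $\rho/\sqrt2$ in place of $\rho$.
\end{lemma}
To prove the lemma, let $(z_1,z_1')$ and $(z_2,z_2')$ be the two close pairs. Let $q_1,\dots,q_4$ be the midpoints of
\[
(z_1,z_2),\quad (z_1,z_2'),\quad (z_1',z_2'),\quad (z_1',z_2).
\]
By convexity, cyclically consecutive midpoints are within $\rho/2$ of each other. By~\eqref{eq:quad}, one of the pairs $(q_1,q_3)$ and $(q_2,q_4)$ is within $\rho/\sqrt2$. In both cases the two points lie in the hulls of complementary parts of the union.

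Theorem~\ref{thm:radon} and $j$ applications of Lemma~\ref{lma:double} show that no set of $2^jm$ points is $\Delta$-shattered when $2^j>A^2/\Delta^2$. If $\Delta>A$ we take $j=0$. Otherwise the least admissible $j$ has $2^j\le2A^2/\Delta^2$. Theorem~\ref{thm:lower} supplies the lower bounds, and Theorem~\ref{thm:main} follows.

From now on we rescale the metric so that $\kappa=1$.

\subsection{Products of Poincar\'e Balls}\label{sec:product}
For products, Theorem~\ref{thm:radon} has a short proof which shows why each ball counts as two dimensions.

\begin{lemma}\label{lma:plane}
The hull of $m\ge2$ points in a Poincar\'e ball of curvature $-1$ admits a continuous map to $\R^2$ whose fibers have diameter at most $5\ln m$.
\end{lemma}
\textbf{Proof. }Write the points as $(z_i,t_i)$ in the upper half-space model. Every point $(z,t)$ of the hull satisfies $\|z-z_i\|\le t$ for some $i$. Otherwise all data points lie strictly outside the hemisphere with center $(z,0)$ and radius $t$, and this convex region does not contain $(z,t)$.

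Lemma~\ref{lma:bang} gives a unit vector $v$ with $|\ip{v}{z_i-z_j}|\ge\|z_i-z_j\|/\binom m2$ for all $i,j$. Consider the map $(z,t)\mapsto(\ip vz,t)$. Let $(z,t)$ and $(z',t)$ be points of the hull with the same image, and choose $z_i$ and $z_j$ within $t$ of $z$ and $z'$, respectively. Then $|\ip{v}{z_i-z_j}|\le2t$. Hence $\|z_i-z_j\|\le m(m-1)t$ and $\|z-z'\|\le m^2t$. The hyperbolic distance between the two points is
\[
2\sinh^{-1}\frac{\|z-z'\|}{2t}\le2\ln(1+m^2)\le5\ln m,
\]
as claimed.

Now compose the cone simplex with such a map in each of the $s$ balls, and with the identity on $\R^k$. This gives a continuous map $\Sigma_m\to\R^{m-2}$. By the topological Radon theorem~\cite{bb}, every such map identifies two points from disjoint faces. Their images in $X$ agree in $\R^k$ and are within $5\ln m$ in each ball, since all curvatures are at most $-1$. So they are within $5\sqrt s\ln m$ in $X$.

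\subsection{General Symmetric Spaces}\label{sec:general}
An irreducible space of higher rank has no factors to treat separately. We use instead the projection $\pi:X_0\to\R^s$ from~\eqref{eq:metric}. Its fibers can meet a cone simplex in very large sets, but we will show that the \emph{connected components} of these sets are small. The reason is a conflict of growth rates. A cone simplex stays near a bounded number of flats, so it grows polynomially. A connected subset of a fiber of $\pi$ must be exponentially large compared with its diameter.

The first step is proved in Appendix~\ref{app:flat}.
\begin{lemma}\label{lma:flat}
For every flat $F$ and every $x\in X_0$, there are at most $2^{2s^2}$ flats through $x$ such that each point of $F$ is within distance $84s^7$ of one of them.
\end{lemma}

\begin{lemma}\label{lma:fiber}
Let $Z$ be the image of a cone simplex on $m$ points of $X_0$. Every connected set $Y\subset Z$ on which $\pi$ is constant has diameter at most $1400\,ms^9$.
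\end{lemma}
\textbf{Proof. }Put $w=84ms^7$, $M=2^{2ms^2}$ and $T=4w/\theta$.

We first claim that $Z$ lies within distance $w$ of at most $M$ flats. Suppose that the cone simplex on $x_1,\dots,x_{j-1}$ lies within $w'$ of $M'$ flats. By Lemma~\ref{lma:flat}, it lies within $w'+84s^7$ of at most $2^{2s^2}M'$ flats through $x_j$. The distance to a flat is convex, so the same is true of the geodesics joining its points to $x_j$. The claim follows by induction.

Next consider $\Phi(u,a)=(u,a+TH)$. By~\eqref{eq:metric}, this map moves every point by $T$. Let $y=(u,a)$ and $y'=(u',a)$ satisfy $d(y,y')\le4w$, and let $(u(t),a(t))$ be the geodesic between them. Then $\|a(t)-a\|\le2w$. By~\eqref{eq:H} and $\|\alpha\|\ge1$,
\[
\ip{\alpha}{a+TH-a(t)}\ge\|\alpha\|(\theta T-2w)\ge2w .
\]
By~\eqref{eq:metric}, the curve $(u(t),a+TH)$ therefore has at most $e^{-2w}$ times the speed of the geodesic. Thus
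\begin{equation}\label{eq:contract}
d(\Phi y,\Phi y')\le4we^{-2w}.
\end{equation}

Suppose that $Y$ contains points $y_0,y_1$ with $d(y_0,y_1)>2T+1$. The function $\phi(y)=d(\Phi y,\Phi y_0)$ vanishes at $y_0$ and exceeds $1$ at $y_1$. Since $Y$ is connected, $\phi$ maps $Y_0=\{y\in Y:\phi(y)\le1\}$ onto $[0,1]$. Moreover $Y_0$ lies within distance $2T+1$ of $y_0$.

The projection of $Y_0$ to any flat lies in a Euclidean ball of radius $2T+1$. That ball can be covered by at most $(1+(4T+2)/w)^s\le(19/\theta)^s$ balls of radius $w$. By the first claim, $Y_0$ is covered by at most $M(19/\theta)^s$ subsets of diameter at most $4w$. Applying~\eqref{eq:contract} to each of them gives
\[
1\le M(19/\theta)^s\cdot4we^{-2w}.
\]
This is impossible, because $4w<e^w$ and
\[
\ln M+s\ln(38s^2)\le2ms^2+4s^3<w .
\]
Hence the diameter of $Y$ is at most $2T+1=1344\,ms^9+1$, which proves the lemma.

It remains to find a single component that meets two disjoint faces. The following lemma, proved in Appendix~\ref{app:top}, does so at the cost of counting the $s$ dimensions twice.
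\begin{lemma}\label{lma:top}
Let $s\ge1$ and $m=2s+k+2$, and let $g:\Sigma_m\to\R^s$ and $h:\Sigma_m\to\R^k$ be continuous. There are points $\sigma,\sigma'$ in disjoint faces that lie in one connected component of a fiber of $g$ and satisfy $h(\sigma)=h(\sigma')$.
\end{lemma}

To prove Theorem~\ref{thm:radon}, write the cone simplex as $f=(f_0,h)$, with values in $X_0\times\R^k$. Apply Lemma~\ref{lma:top} to $g=\pi\circ f_0$ and $h$. The points $f_0(\sigma)$ and $f_0(\sigma')$ lie in a connected subset of $f_0(\Sigma_m)$ on which $\pi$ is constant. Lemma~\ref{lma:fiber} then gives $d(f(\sigma),f(\sigma'))\le A$.

\subsection{Discussion}\label{sec:discussion}
\textbf{The exponent of $\Delta$ is optimal.} In the Klein model of $n$-dimensional hyperbolic space, take the points $\mathbf e_i/2$. For a labeling $y\in\{\pm1\}^n$, the half-spaces $\pm\ip{y}{x}\ge1/2$ contain the two classes. Their distance is $2\tanh^{-1}(1/(2\sqrt n))\ge1/\sqrt n$. So already in rank one, $V_X(\Delta)\ge\lfloor1/\Delta^2\rfloor$ when the dimension is large enough.

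\textbf{Convexity of both classes is essential.} A large margin alone does not reduce dimension to rank. Consider horospherical classifiers $\mathrm{sgn}(b(P)-c)$ on positive definite $n\times n$ matrices, where $b$ is a Busemann function. The margin at $P$ is $|b(P)-c|$. Let $l=\lfloor n/2\rfloor$. For $B\in\R^{n\times l}$ of full rank, $b_B(P)=l^{-1/2}\ln\det(B^\top PB)$ is a Busemann function. For $i\le l<j$, let $E_{ij}$ be the projection onto the coordinates $\{1,\dots,l,j\}\setminus\{i\}$. Let $B$ have the identity as its top block and entries in $\{0,1\}$ below it. Then $\det(B^\top E_{ij}B)=B_{ji}^2$. As $\eta\to0$, the value $b_B(E_{ij}+\eta I)$ tends to $0$ if $B_{ji}=1$ and to $-\infty$ if $B_{ji}=0$. Horospheres therefore shatter $\lfloor n^2/4\rfloor$ points with arbitrarily large margin, whereas $V_X(\Delta)=2n$ for large $\Delta$.

\textbf{Choosing an embedding space.} Theorem~\ref{thm:main} also limits what a space can express. With a large gap, a single Poincar\'e ball of dimension $2s$ realizes all labelings of at most three points. The same dimensions divided among $s$ disks realize all labelings of $2s+1$ suitable points. Enlarging the disks adds nothing.

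\section{Learning Guarantees}\label{sec:learn}
\subsection{Sample Complexity}
Pairs $(C_+,C_-)$ as in Assumption~\ref{asp:gap} form a partial concept class. Let such a class have VC dimension $V\ge2$, and let $\epsilon,\delta$ be below an absolute constant. Then $\Theta((V+\log(1/\delta))/\epsilon)$ examples are necessary and sufficient to reach error $\epsilon$ with probability $1-\delta$ in the realizable case~\cite{ahhm,acsz}. In the agnostic case $\tilde O((V+\log(1/\delta))/\epsilon^2)$ examples suffice~\cite{ahhm}. Substituting Theorem~\ref{thm:main} gives the following.

\begin{theorem}\label{thm:pac}
Let $r=s+k$ be the rank of $X$, and let $\bar V=r(1+A^2/\Delta^2)$. Every distribution satisfying Assumption~\ref{asp:gap} can be learned from $O((\bar V+\log(1/\delta))/\epsilon)$ examples. For $\Delta>A$ the optimal number is $\Theta((r+\log(1/\delta))/\epsilon)$. For an arbitrary distribution, $\tilde O((\bar V+\log(1/\delta))/\epsilon^2)$ examples suffice to reach error
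\[
\inf_{d(C_+,C_-)\ge\Delta}\Pr[x\notin C_y]+\epsilon ,
\]
where the infimum is over convex sets.
\end{theorem}

\subsection{A Learner That Computes No Convex Hulls}
A direct implementation of Theorem~\ref{thm:pac} would compute distances between hulls, for which no general method is known. This can be avoided, because Theorem~\ref{thm:radon} locates the close pair on an explicit simplex.

Let $j\ge0$ be least with $2^j>4A^2/\Delta^2$, and let $q=2^jm$. Given $q$ points of diameter $D$, the procedure \textsc{Split} sorts them by their coordinates and forms $2^j$ groups of size $m$. In each group it evaluates the cone simplex with all parameters $t$ restricted to a grid in $[0,1]$ of mesh at most $A/(mD)$, endpoints included. It keeps the closest pair coming from disjoint faces. Changing one parameter by $\tau$ moves the resulting point by at most $\tau D$, and two disjoint faces have fewer than $m$ parameters in total. So the pair found is within $2A$. The procedure then merges the groups as in Lemma~\ref{lma:double}. It returns a labeling of the $q$ points whose hulls are within $2A\,2^{-j/2}<\Delta$, which cannot be the true labeling.

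Algorithm~\ref{alg:learn} combines \textsc{Split} with the one-inclusion strategy of~\cite{hlw}.

\begin{algorithm2e}
\caption{Prediction by geodesic splitting}\label{alg:learn}
\DontPrintSemicolon
\KwIn{Examples $\{(x_i,y_i)\}_{i=1}^N$, query $x$, gap $\Delta$.}
Run \textsc{Split} on every $q$-element subset of $S=\{x_1,\dots,x_N,x\}$.\;
List the set $\mathcal P$ of labelings of $S$ that extend none of the returned labelings.\;
Join members of $\mathcal P$ that differ at exactly one point. Orient this graph with out-degrees at most $q-1$, by a rule depending only on $S$.\;
If just one member of $\mathcal P$ agrees with the examples, output its label at $x$. If two agree, use the head of the edge between them.\;
\end{algorithm2e}

\begin{theorem}\label{thm:alg}
For i.i.d.\ data satisfying Assumption~\ref{asp:gap}, the expected error of Algorithm~\ref{alg:learn} is at most $(q-1)/(N+1)$, where $q\le m\max\{1,8A^2/\Delta^2\}$. If $S$ has diameter $D$, the algorithm uses $(N+2+mD/A)^{O(q)}$ elementary steps and evaluations of geodesics and distances.
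\end{theorem}
\textbf{Proof. }The class $\mathcal P$ contains the true labeling and shatters no $q$ points. By Sauer's lemma, the admissible labelings of any subset of $S$ number at most $(N+2)^{q-1}$. Hence $\mathcal P$ can be listed one point at a time within the stated cost. A class of VC dimension at most $q-1$ has an orientation as in step 3, computable in polynomial time~\cite{hlw}. If the $N+1$ examples take turns as the query, the mistakes correspond to distinct edges leaving the true labeling. There are at most $q-1$ of them, and exchangeability gives the error bound.

\section{Conclusion}
When margin is measured between convex hulls, the capacity of a nonpositively curved symmetric space is controlled by its rank, and at large margins it equals $2s+k+1$. Three questions remain open. The first is the true order of the threshold $A$. We have not optimized the power of $s$, and for positive definite matrices our bound improves on the dimension only at very large gaps. The second is whether the running time can be made polynomial in the rank and in $1/\Delta$. The third is whether the theorem extends to all Hadamard spaces of finite asymptotic rank.

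\onecolumn
\appendices

\section{Proof of Lemma~\ref{lma:flat}}\label{app:flat}
Let $\mathcal E$ be the set of endpoints at infinity of rays in $F$ whose direction is $-v$, with $v$ of type $H$. By (S1) and (S2), $|\mathcal E|\le2^{2s^2}$. We show that every $y\in F$ is within $84s^7$ of a sector $S(x,\eta)$ with $\eta\in\mathcal E$. Choose a flat through $x$ and $y$, and a chamber of it at $y$ that contains $\log_y(x)$. The vector of type $H$ in this chamber points to some $\xi$ with $x\in S(y,\xi)$. The vector field $u=-\nabla b_\xi$ has type $H$ everywhere. By (S3), \eqref{eq:H} and $\kappa=1$,
\begin{equation}\label{eq:hess}
\Hess b_\xi(v,v)\ge\theta\,\dist(v,\mathfrak a_u)^2 .
\end{equation}

\textbf{Step 1: a nearby point where $u$ is almost tangent to $F$.} Let $L=5s/\theta^3$. Since $b_\xi$ is $1$-Lipschitz, the divergence theorem bounds the mean Laplacian of $b_\xi|_F$ over the ball of radius $L$ about $y$ by $s/L$. Pick a point $z$ of this ball where the Laplacian is at most $s/L$. Let $P$ and $Q$ be the orthogonal projections of $T_zX_0$ onto $T_zF$ and $\mathfrak a_u$. As $F$ is totally geodesic, the Laplacian is the trace of $\Hess b_\xi$ on $T_zF$. So~\eqref{eq:hess} gives $\theta\,\mathrm{tr}(P(I-Q))\le s/L$. Both projections have rank $s$, and $u$ is a unit vector in the range of $Q$. Therefore
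\[
\|u-Pu\|^2\le\mathrm{tr}(Q(I-P))=\mathrm{tr}(P(I-Q))\le\theta^2/5 .
\]
Let $u'$ be the vector of type $H$ in a chamber of $T_zF$ that contains $Pu$. By (S2),
\[
\|u'-Pu\|=\|H-\type(Pu)\|\le\|u-Pu\|,
\]
so $\|u'-u\|<\theta$. Let $\eta\in\mathcal E$ be the endpoint of the ray from $z$ in direction $-u'$. We extend $u'$ to the vector field $\nabla b_\eta$, which has type $H$ everywhere.

\textbf{Step 2: a nearby point on a geodesic from $\eta$ to $\xi$.} Let $B=b_\xi+b_\eta$, so that $\nabla B=u'-u$. Consider any point where $\|\nabla B\|<\theta$, and let $v$ be the projection of $u'$ onto $\mathfrak a_u$. Then $\|v-u\|<\theta$, so by~\eqref{eq:H} the vectors $v$ and $u$ lie in the same chamber. Since $u$ and $u'$ have the same type, (S2) yields
\[
\|v-u\|=\|\type(v)-\type(u')\|\le\|v-u'\|=\dist(\nabla B,\mathfrak a_u).
\]
Thus $\|\nabla B\|^2\le2\dist(\nabla B,\mathfrak a_u)^2$. By~\eqref{eq:hess} and the convexity of $b_\eta$, we get $\Hess B(\nabla B,\nabla B)\ge\frac\theta2\|\nabla B\|^2$. Along the negative gradient flow of $B$ started at $z$, it follows that
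\[
\frac{d}{dt}\|\nabla B\|^2\le-\theta\|\nabla B\|^2,\qquad\text{and so}\qquad\|\nabla B\|<\theta e^{-\theta t/2}.
\]
The flow line has length at most $2$. It converges to a point $y'$ with $d(y,y')\le L+2$ at which $u=u'$.

\textbf{Step 3: reversing the sector.} Let $F'$ be the flat tangent to $u$ at $y'$, viewed as an affine space, and let $\mathfrak c$ be the chamber of $u$. In $F'$ the direction $u$ leads to $\xi$ and the direction $-u$ leads to $\eta$. So for $p\in F'$ we have $S(p,\xi)=p+\mathfrak c$ and $S(p,\eta)=p-\mathfrak c$. Since $x\in S(y,\xi)$, (S3) provides $x'\in y'+\mathfrak c$ with $d(x,x')\le L+2$. Then $y'\in x'-\mathfrak c=S(x',\eta)$, and a second use of (S3) gives
\[
d(y,S(x,\eta))\le2(L+2)=80s^7+4\le84s^7 .
\]

\section{Proof of Lemma~\ref{lma:top}}\label{app:top}
For $k=0$ the lemma follows from~\cite{shchepin}. We give the argument for all $k$. Homology and cohomology have coefficients in $\mathbb Z/2$.

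Collapse each connected component of each fiber of $g$ to a point. This is the monotone--light factorization of $g$. It yields a compact metrizable space $Q_0$ and a map $Q_0\to\R^s$ with totally disconnected fibers. By Hurewicz's theorem on dimension-lowering maps, $\dim Q_0\le s$. By Alexandroff's theorem, $Q_0$ has maps with arbitrarily small fibers to finite simplicial complexes of dimension at most $s$. See~\cite{engelking} for both theorems.

Let $\mathbb S$ be the unit sphere of $\{v\in\R^m:\sum_iv_i=0\}$, which has dimension $2s+k$. Put $\sigma(v)=v^+/\|v^+\|_1\in\Sigma_m$, where $v^+$ is the positive part of $v$. The points $\sigma(v)$ and $\sigma(-v)$ lie in disjoint faces. Define the odd map $\psi(v)=h(\sigma(v))-h(\sigma(-v))$.

Suppose the lemma fails. Then $\sigma(v)$ and $\sigma(-v)$ have distinct images in $Q_0$ for every $v$ in the compact set $\psi^{-1}(0)$. Hence there are a finite complex $Q$ of dimension at most $s$ and a continuous map $\chi:\mathbb S\to Q$ such that $\chi(v)\ne\chi(-v)$ on a compact symmetric neighborhood $\mathcal N$ of $\psi^{-1}(0)$. After subdividing $Q$, the points $\chi(v)$ and $\chi(-v)$ lie in disjoint closed simplices for all $v\in\mathcal N$. Let $\mathcal D\subset Q\times Q$ be the union of the products of disjoint closed simplices. It is a cell complex of dimension at most $2s$, and exchanging the factors acts freely on it. The map $\Psi(v)=(\chi(v),\chi(-v))$ is defined on all of $\mathbb S$ and sends $\mathcal N$ equivariantly into $\mathcal D$.

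Approximate $\psi$ by a smooth odd map that has $0$ as a regular value and whose zero set $Z$ lies in $\mathcal N$. (For $k=0$ take $Z=\mathbb S$.) Let $\omega$ generate $H^1(\mathbb S/\pm)$. The closed $2s$-manifold $Z/\pm$ is the zero set of a transverse section of $k$ copies of the tautological line bundle. It is thus Poincar\'e dual to $\omega^k$, and $\langle\omega^{2s},[Z/\pm]\rangle=1$. On $Z/\pm$ the class $\omega$ is pulled back from the class of the double cover $\mathcal D\to\mathcal D/\pm$. So $[Z/\pm]$ has nonzero image in $H_{2s}(\mathcal D/\pm)$.

The transfer carries this image to $\Psi_*[Z]\in H_{2s}(\mathcal D)$. Both the transfer and the map $H_{2s}(\mathcal D)\to H_{2s}(Q\times Q)$ are injective, because they are injective on cellular chains and there are no cells of dimension $2s+1$. Therefore $\Psi_*[Z]\ne0$ in $H_{2s}(Q\times Q)$. On the other hand, $H^{2s}(Q\times Q)=H^s(Q)\otimes H^s(Q)$ and $H^s(\mathbb S)=0$. So $\Psi^*$ vanishes on $H^{2s}(Q\times Q)$, which forces $\Psi_*[Z]=0$. This contradiction proves the lemma.

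\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We construct points that move apart linearly in a parameter $\lambda\ge0$, and we separate their hulls by convex functions. Fix a base point $o$. Call curves $x_1(\lambda),\dots,x_n(\lambda)$ with $d(o,x_i(\lambda))=O(1+\lambda)$ \emph{certified} if the following holds for every $y\in\{\pm1\}^n$. There are nonempty convex sets $K_\pm$, convex functions $g_\pm:K_\pm\to\R$, constants $c\in\R$ and $\tau,C>0$, and points $z_i(\lambda)\in K_{y_i}$ such that
\begin{gather}
g_+(z)+g_-(z')\ge-C\,(1+d(z,z'))\qquad\text{for all }z\in K_+,\ z'\in K_-,\label{eq:c1}\\
d(z_i(\lambda),x_i(\lambda))\le C,\qquad g_{y_i}(z_i(\lambda))\le(y_ic-\tau)\lambda+C\qquad\text{for all }i,\lambda.\label{eq:c2}
\end{gather}
By~\eqref{eq:c1}, the convex sets $\{g_\pm\le(\pm c-\tau)\lambda+C\}$ are at distance at least $2\tau\lambda/C-3$. Their $C$-neighborhoods are convex and, by~\eqref{eq:c2}, contain the two classes. So the points of a certified family are $\Delta$-shattered for all large $\lambda$. We show by induction on $s$ that $X$ has $2s+k+1$ certified curves.

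For $s=0$, take $x_i(\lambda)=\lambda v_i$ with $v_1,\dots,v_{k+1}\in\R^k$ affinely independent. Choose a linear function $\phi$ and a constant $c$ with $\phi(v_i)=c-y_i$ for all $i$. Then $K_\pm=\R^k$, $g_\pm=\pm\phi$ and $\tau=1$ form a certificate.

\textbf{The geometry of the induction step.} Let $s\ge1$. We use the horospherical decomposition for a maximal parabolic subgroup of $G$~\cite{borel,eberlein}. It provides a totally geodesic subspace $P=X'\times\R$ through $o=(o,0)$, where $X'$ is a symmetric space with parameters $(s-1,k)$. It also provides a $1$-Lipschitz retraction $X\to P$ that is invariant under the unipotent radical. Let $\nu=\exp Y$, where $Y$ is a nonzero root vector of the radical. Orient $\R$ so that the translations $a_t$ along it satisfy $\Ad(a_t^{-1})Y=e^{\beta t}Y$ with $\beta>0$. By the Cartan decomposition, there is $L>0$ with $\|\Ad g\|\le e^{Ld(o,go)}$ for every $g\in G\times\R^k$.

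A point $(x,t)\in P$ equals $ga_to$, where $go=x$ and $g$ commutes with $a_t$. So $\nu$ moves it by the distance $d(o,\exp(e^{\beta t}\Ad(g^{-1})Y)o)$. Also, $\Ad\exp(\rho Y)$ is a nonconstant polynomial in $\rho$, so its norm grows at least linearly. With $\sigma=\beta/L$, these observations and the retraction give three properties.
\begin{itemize}
\item[(P1)] $d((x,t),\nu(x,t))$ is bounded on any set where $\beta t+Ld(o,x)$ is bounded above.
\item[(P2)] $d((o,t),\nu(o,t))\ge\sigma t-O(1)$ for all $t\in\R$.
\item[(P3)] Both $d(x,x')$ and $|t-t'|$ are at most $d((x,t),\nu(x',t'))$.
\end{itemize}
Informally, $P$ and $\nu P$ run together for negative $t$ and branch for positive $t$. We put the old points on the common part and one new point on each branch. Given certified curves $x_i$ in $X'$, define
\[
\tilde x_i(\lambda)=(x_i(\lambda),-\ell\lambda),\qquad p(\lambda)=(o,\lambda),\qquad p'(\lambda)=\nu p(\lambda).
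\]
By (P1), we can fix $\ell\ge2$ so large that $\nu$ moves all the $\tilde x_i(\lambda)$ by a bounded amount. We claim that the new family, which has two more curves, is certified. Fix a labeling of it, and a certificate $(K_\pm,g_\pm,c,\tau,C,z_i)$ in $X'$ for the labels $y_i$ of the $\tilde x_i$. The definition is symmetric under reversing all labels, so we may assume that $p$ is positive. Put $\tilde z_i(\lambda)=(z_i(\lambda),-\ell\lambda)$.

\textbf{Case 1: $p'$ is positive.} The sets
\[
E_\pm=\{(x,t)\in K_\pm\times\R:\ g_\pm(x)+(\pm c-\tau)t/\ell\le C\}
\]
are convex, and they are nonempty after increasing $C$. By~\eqref{eq:c2}, $\tilde z_i(\lambda)\in E_{y_i}$. For $(x,t)\in E_+$ and $(x',t')\in E_-$, \eqref{eq:c1} gives
\[
-C(1+d(x,x'))\le2C+2\tau t'/\ell+(c-\tau)(t'-t)/\ell .
\]
Hence there is $\tau'>0$ such that $d((x',t'),E_+)\ge-\tau't'-O(1)$ on $E_-$. Let $b$ be the Busemann function of the ray $p$, so that $b(x,t)=-t$ on $P$. Take
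\[
\tilde K_+=X,\quad\tilde g_+=d(\cdot,E_+)+b,\qquad\tilde K_-=E_-,\quad\tilde g_-(x,t)=(1+\tau')t .
\]
The sum $\tilde g_++\tilde g_-$ is bounded below on $E_-$, and $\tilde g_+$ is $2$-Lipschitz. This proves~\eqref{eq:c1}. At a positive $\tilde z_i(\lambda)$ the function $\tilde g_+$ equals $\ell\lambda$. At $p(\lambda)$ and $p'(\lambda)$ it is at most $2\lambda+O(1)\le\ell\lambda+O(1)$. At a negative $\tilde z_i(\lambda)$ the function $\tilde g_-$ equals $-(1+\tau')\ell\lambda$. So~\eqref{eq:c2} holds with $\tilde c=\ell(1+\tau'/2)$ and $\tilde\tau=\ell\tau'/2$.

\textbf{Case 2: $p'$ is negative.} The function $h(x,t)=\frac2\sigma d(o,x)-t$ is convex on $P$. Let $z=(x,t)$ and $z'=\nu(x',t')$. By (P2), (P3) and the triangle inequality, both $\sigma t$ and $\sigma t'$ are at most $d(o,x)+d(o,x')+2d(z,z')+O(1)$. Consequently
\begin{equation}\label{eq:h}
h(x,t)+h(x',t')\ge-\tfrac4\sigma d(z,z')-O(1).
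\end{equation}
Put $\mu=c/(1+\ell)$, so that $c-\mu\ell=\mu$. For a small $\epsilon>0$ take $\tilde K_+=K_+\times\R$, $\tilde K_-=\nu(K_-\times\R)$ and
\[
\tilde g_+(x,t)=g_+(x)+\mu t+\epsilon h(x,t),\qquad \tilde g_-(\nu(x,t))=g_-(x)-\mu t+\epsilon h(x,t).
\]
Inequality~\eqref{eq:c1} for $\tilde g_\pm$ follows from~\eqref{eq:c1} for $g_\pm$, together with (P3) and~\eqref{eq:h}.

To check~\eqref{eq:c2}, use the point $\tilde z_i(\lambda)$ if $y_i=+1$ and the point $\nu\tilde z_i(\lambda)$ if $y_i=-1$. It is within bounded distance of $\tilde x_i(\lambda)$ by the choice of $\ell$. The value of $\tilde g_{y_i}$ there is at most $(y_i\mu-\tau)\lambda+\epsilon h(\tilde z_i(\lambda))+C$. Since $h(\tilde z_i(\lambda))=O(1+\lambda)$, this is at most $(y_i\mu-\tau/2)\lambda+O(1)$ when $\epsilon$ is small enough. For $p$ and $p'$, fix $o_\pm\in K_\pm$ and use $(o_+,\lambda)$ and $\nu(o_-,\lambda)$. The values there are $(\mu-\epsilon)\lambda+O(1)$ and $(-\mu-\epsilon)\lambda+O(1)$. So~\eqref{eq:c2} holds with $\tilde c=\mu$ and $\tilde\tau=\min\{\tau/2,\epsilon\}$. This finishes the induction and the proof.

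\end{document}
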